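# Nonparametric conditional efficiency measures with a fixed bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional FDH and DEA estimators use a window of environmental values whose width $h$ is made to vanish as the sample grows. We keep $h$ fixed and take the largest score over all windows that contain the unit's environment. This removes the localization bias for the technologies that we call $h$-regular, a class that contains all closed convex technologies and also allows jumps. For this class, with bounded support, a density bounded above and below, and scores bounded away from zero, we show that the new estimators attain the minimax rate of mean absolute error for every $\ell_t$ or polyhedral window norm. The rate depends on the norm: $r$ environmental variables cost $r$ dimensions with a polyhedral norm and $(r+1)/2$ with the Euclidean norm. We also obtain limit distributions, for Euclidean windows of small fixed width, at smooth nondegenerate frontier points where the environment has a nonzero effect.

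**Keywords** Conditional FDH, conditional DEA, localization bias, morphological closing, minimax rate, asymptotic distribution

## Introduction

A production unit should be compared with units that work under similar conditions. The conditional efficiency measures of Cazals, Florens and Simar (2002) and Daraio and Simar (2005, 2007) formalize this idea. They are estimated by applying FDH or DEA to the units whose environmental variables fall in a window of width $h$ around those of the unit under evaluation. Jeong, Park and Simar (2006) observed that these estimators aim at a production set pooled over the window, which differs from the production set at its center. Their asymptotic theory assumes that the difference is negligible, and much later work concerns how fast $h$ should shrink. We ask whether the window has to shrink at all, and whether the norm defining it, which they leave unspecified, has any effect on the rate.

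The window need not be centered at the unit. We let it slide over all positions in which it still contains the unit's environment, and report the largest score. Suppose there are $p$ inputs, $q$ outputs and $r$ environmental variables, and put $\gamma_0=p+q$ for FDH and $\gamma_0=(p+q+1)/2$ for DEA. Under a shape condition, $h$-regularity, and the bounds of Assumption 1 below, the sliding estimators with Euclidean windows have mean absolute error of order at most

$$n^{-1/\{\gamma_0+(r+1)/2\}} .$$

The bandwidth is fixed, and the frontier need not be continuous in the environment. This rate is minimax. With the maximum norm, which corresponds to the customary product kernels, the minimax rate is $n^{-1/(\gamma_0+r)}$, and the $\ell_t$ norms give all exponents in between.

At smooth nondegenerate frontier points where the environment has a nonzero effect, we obtain limit distributions at the Euclidean rate for every sufficiently small fixed $h$. We also prove that at such points the centered estimators cannot improve on $n^{-1/(\gamma_0+r)}$ with any nonrandom bandwidth sequence. For $r\ge2$, sliding a fixed window is therefore polynomially better than shrinking a centered one.

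Section 1 recalls the conditional model and the known results. Section 2 introduces $h$-regular technologies and the sliding estimators. Section 3 gives the minimax rates and section 4 the limit distributions. Section 5 contains some final remarks.

## 1 Conditional frontier analysis

### 1.1 The model

Let $p,q,r\ge1$ and $d=p+q$. Write $w=(x,y)\in R_+^d$ for inputs and outputs, and $z\in R^r$ for the environment. A set $E\subset R^d_+$ is free disposable if it contains, together with $(x,y)$, all $(x',y')\in R_+^d$ with $x'\ge x$ and $y'\le y$.

We treat two cases together. In *case F* (FDH), a subset of $R_+^d$ is called *admissible* if it is closed and free disposable. In *case D* (DEA), it must also be convex. The empty set is admissible, and $\operatorname{env}(E)$ denotes the smallest admissible set containing $E$. Put $s_0=1$ in case F and $s_0=2$ in case D, so that $\gamma_0=1+(d-1)/s_0$.

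For $A\subset R_+^d\times R^r$ let $A_z=\{w\mid (w,z)\in A\}$. A *technology* is a Borel set $\Psi\subset R_+^d\times R^r$ whose sections $\Psi_z$, the conditional production sets, are admissible. The conditional input efficiency score is

$$\theta(x,y\mid z)=\inf\{t>0\mid (tx,y)\in\Psi_z\},\qquad \inf\emptyset=\infty. \tag{1}$$

Throughout, $|\cdot|$ is the Euclidean norm, vol is Lebesgue measure, and $c,C$ are positive constants that may change from line to line.

### 1.2 Nonparametric estimation

We observe an i.i.d. sample $S_n=\{(X_i,Y_i,Z_i)\mid i\le n\}$ from a distribution concentrated on $\Psi$. Fix a norm $\|\cdot\|$ on $R^r$ and a bandwidth $h>0$. A *window* is a set $B(z)=\{z'\mid \|z'-z\|\le h/2\}$. For any $A\subset R_+^d\times R^r$ define the localized sets

$$A^h_z=\operatorname{env}\Big(\bigcup_{z'\in B(z)}A_{z'}\Big).$$

Replacing $\Psi_z$ in (1) by $(S_n)^h_z$ gives the conditional FDH or DEA estimator $\hat\theta(w\mid z)$. Replacing it by $\Psi^h_z$ gives the localized score $\theta^h(w\mid z)$. The difference $\theta^h-\theta\le0$ is the localization bias.

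### 1.3 Statistical inference

Without environmental variables, the FDH and DEA estimators converge at the rate $n^{-1/\gamma_0}$; see Korostelev, Simar and Tsybakov (1995), Kneip, Park and Simar (1998) and Park, Simar and Weiner (2000). Jeong, Park and Simar (2006) obtained the rate $(nh^r)^{-1/\gamma_0}$ for $\hat\theta$, assuming that the localization bias is of smaller order. This bias is typically of order $h$, so balancing the two errors gives $n^{-1/(\gamma_0+r)}$. Daraio, Simar and Wilson (2018) developed central limit theorems for means of the estimators, and Bădin, Daraio and Simar (2010, 2019) studied the choice of $h$.

Other approaches rely on additional structure. Banker and Morey (1986) and Ruggiero (1996) need no bandwidth, but they require a monotone environmental effect of known direction. Mastromarco, Simar and Van Keilegom (2025) use location-scale models. For a scalar response with a smooth boundary, local polynomial methods are available; see Jirak, Meister and Reiß (2014) and Selk, Tillier and Marigliano (2021). These use shrinking bandwidths and can be faster than our rates when the boundary is smooth enough. The model of section 3 imposes no such smoothness.

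## 2 Conditional frontiers with a fixed bandwidth

### 2.1 The model

We first ask how much of $\Psi$ can be recovered from its localized sets at one value of $h$. Define $A^\bullet$ through its sections,

$$A^\bullet_z=\bigcap_{z'\in B(z)}A^h_{z'} .$$

The intersection runs over all windows that contain $z$. Let $\theta^\bullet$ be the score (1) computed from $\Psi^\bullet$.

**Proposition 1** *The set $A^\bullet$ contains $A$ and is the largest set with the same localized sets as $A$. In particular $A^{\bullet\bullet}=A^\bullet$. Moreover, $\theta^h\le\theta^\bullet\le\theta$.*

*Proof.* For $z\in B(z')$ we have $A_z\subset A_z^\bullet\subset A^h_{z'}$. Taking the envelope over $z\in B(z')$ gives $(A^\bullet)^h_{z'}=A^h_{z'}$, and taking $z'=z$ gives the inequalities for the scores. If $E$ has the same localized sets as $A$, then $E\subset E^\bullet=A^\bullet$. ■

We call $\Psi$ *$h$-regular* if $\Psi^\bullet=\Psi$. Roughly speaking, this excludes pockets of unfavorable environments that are too narrow to hold a window.

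To give examples, consider the condition

$$\bigcup_{z\in B}\Psi_z\ \text{ is admissible for every window } B. \tag{2}$$

It holds in case F whenever $\Psi$ is closed. In case D it corresponds to Assumption 1D of Jeong, Park and Simar (2006), and it holds if $\Psi$ is closed and convex.

**Proposition 2**

*(a) If every $z$ lies in a window $B$ such that $\Psi_{z'}\subset\Psi_z$ for all $z'\in B$, then $\Psi$ is $h$-regular.*

*(b) If (2) holds and all the sets $\{z\mid w\in\Psi_z\}$ are closed and convex, then $\Psi$ is $h$-regular. In particular, a closed convex technology is $h$-regular for every $h$ and every norm.*

*(c) Let the norm be Euclidean and let (2) hold. Suppose that $\theta(w\mid\cdot)$ has an $L$-Lipschitz gradient on $\{|z-z_0|\le h\}$. Then $\theta(w\mid z_0)-\theta^\bullet(w\mid z_0)\le Lh^2/2$, and the difference is zero if $|\nabla_z\theta(w\mid z_0)|\ge Lh/2$.*

*Proof.* (a) The localized set of $B$ equals $\Psi_z$.

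(b) If $w\notin\Psi_z$, some closed half-space containing $z$ misses $\{z'\mid w\in\Psi_{z'}\}$. This half-space contains a window through $z$. By (2), the localized set of that window omits $w$.

(c) Write $\nabla_z\theta(w\mid z_0)=\beta\nu$ with $\beta\ge0$ and $|\nu|=1$. On $B(z_0+h\nu/2)$ we have $\nu\cdot(z-z_0)\ge|z-z_0|^2/h$, and hence

$$\theta(w\mid z)-\theta(w\mid z_0)\ge(\beta/h-L/2)\,|z-z_0|^2 .$$

By (2), the localized score of this window is the infimum of $\theta(w\mid\cdot)$ over it. ■

With the maximum norm, part (a) covers technologies that are monotone in each environmental variable. With any norm, it covers those that depend monotonically on a linear index of $z$. Neither the directions nor the index need be known, and jumps are allowed.

### 2.2 Nonparametric estimation

The *sliding FDH* and *sliding DEA* estimators are the scores computed from $S_n^\bullet$:

$$\tilde\theta(w\mid z)=\max_{z'\in B(z)}\hat\theta(w\mid z').$$

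In case F, for instance, $\tilde\theta(x,y\mid z)\le t$ means that every window containing $z$ contains a unit that dominates $(tx,y)$. The maximum involves finitely many distinct subsamples, $O(n^r)$ of them for the Euclidean or the maximum norm. The set $S_n^\bullet$ is closed, since a small shift of a window brings in no new observation.

As $S_n\subset\Psi$, we have with probability one

$$\tilde\theta\ge\theta^\bullet . \tag{3}$$

Thus $\tilde\theta$ never understates efficiency when $\Psi$ is $h$-regular. The unconditional estimators have this property too, but $\hat\theta$ does not.

Let $\mathcal U$ be the family of orthants $\{x\le x',\,y\ge y'\}$ in case F, and of closed half-spaces of $R^d$ in case D. By the definition of FDH, or by separation,

$$(w,z)\notin S_n^\bullet\ \Longrightarrow\ (w,z)\in U\times B\ \text{ and }\ S_n\cap(U\times B)=\emptyset \tag{4}$$

for some $U\in\mathcal U$ and some window $B$. We may take $w$ to be the vertex of $U$ in case F, and a boundary point of $U$ in case D.

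Apart from the envelope, the map $A\mapsto A^\bullet$ is the closing of mathematical morphology (Matheron, 1975), applied to $z$ alone. Closing by a ball is familiar in support estimation; see Walther (1997), Hall, Park and Turlach (2002), Rodríguez-Casal (2007) and, for general hulls, Baldin (2017). Here the empty regions in (4) are products, the norm is arbitrary, and the boundary may be rough. The main task of the next section is to show that the exponents of the two factors add.

## 3 Rates of convergence of the sliding estimators

In this section $h$ is fixed. Let $Q=[0,1]^{d+r}$ and $M>1$.

**Assumption 1** The observations have a density $f$ that vanishes outside $\Psi\cap Q$. On $\Psi\cap Q$ we have $1/M\le f\le M$ and $\theta\ge1/M$.

The risk of an estimator $\check\theta$ is

$$\mathcal R_n(\check\theta)=E\,\big|\check\theta(X,Y\mid Z)-\theta(X,Y\mid Z)\big|,$$

where $(X,Y,Z)$ is a new observation. We use $\tilde\theta\wedge1$, which is the score that the new unit receives when it is added to the sample.

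The norm enters through two properties. Let $1\le s\le2$. The norm is *$s$-smooth* if, for some $L$,

$$\|a+b\|+\|a-b\|\le2+L\|b\|^s\qquad\text{whenever }\|a\|=1 .$$

It is *$s$-sharp* if there are a point $b$ of its unit ball and a Euclidean unit vector $\nu$ such that

$$\nu\cdot(z-b)\ge c\,|z-b|^s\qquad\text{whenever }\|z\|\le1 .$$

Put

$$\gamma=\gamma(s)=\gamma_0+1+\frac{r-1}{s}.$$

### 3.1 The upper bound

Let $\mathcal V_k$ be the class of subsets of $R^k$ defined by at most $2k+1$ weak or strict polynomial inequalities of degree at most two. It has finite Vapnik–Chervonenkis dimension.

We say that a family $\mathcal F$ of subsets of $R^k$ has *exponent* $\alpha$ if, for each bounded box, there is a constant $C$ with the following property. For every Borel subset $A$ of the box and every $\delta\in(0,1)$, there are a Borel set $A'\subset A$ and probability distributions $K_a$, $a\in A'$, such that

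- $\operatorname{vol}(A\setminus A')\le C\delta$;
- $K_a$ is concentrated on $A$ and has a density bounded by $C\delta^{-\alpha}$;
- every member of $\mathcal F$ that contains $a$ has a subset $V\in\mathcal V_k$ with $K_a(V)\ge1/C$.

The set $A\setminus A'$ plays the role of the wet part of Bárány and Larman (1988). It is essential that $A$ is arbitrary, because we shall apply the definition to sections of sets from which points have already been removed. All constructions below are jointly measurable when $A$ runs through the sections of a Borel set.

For a bounded Borel set $E$ and a fixed vector $e\neq 0$, let $E[e,\delta]$ consist of those $a\in E$ for which $\{t\ge0\mid a+te\in E\}$ has measure at least $\delta$. On each line parallel to $e$, this removes a set of $t$-measure at most $\delta$. Hence, for $E$ in a fixed box,

$$\operatorname{vol}(E\setminus E[e,\delta])\le C\delta. \tag{5}$$

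**Lemma 1** *The orthants $\{x\le x',\,y\ge y'\}$ of $R^d$ have exponent $d$.*

*Proof.* Let $e_1,\dots,e_d$ be the coordinate vectors, with signs reversed for the inputs. Put $A_0=A$, $A_j=A_{j-1}[e_j,\delta]$ and $A'=A_d$. By (5), the loss of volume is at most $C\delta$.

Start from $a\in A_d$. For $j=d,\dots,1$ in turn, move to a uniformly chosen point of $A_{j-1}$ on the ray in direction $e_j$. Let $K_a$ be the law of the final point. Each coordinate changes once, with conditional density at most $1/\delta$, so $K_a$ has density at most $\delta^{-d}$. No move leaves an orthant that contains $a$. ■

The first part of the next proof is the entropy argument of Korostelev, Simar and Tsybakov (1995) and Brunel (2017).

**Lemma 2** *The closed half-spaces of $R^k$ have exponent $(k+1)/2$.*

*Proof.* Let $\Pi$ be the restriction to $A$ of a Poisson process on the box with intensity $m=C_1\delta^{-(k+1)/2}$. Let $\mathcal G$ be the event that $\operatorname{vol}(A\setminus\operatorname{conv}\Pi)\le2\delta$.

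For $k\ge2$ we use the theorem of Bronshtein (1976); see van der Vaart and Wellner (1996, Corollary 2.7.9). It provides at most $\exp(C\delta^{-(k-1)/2})$ Borel sets $E_j$ such that every compact convex subset $E$ of the box lies in some $E_j$ with $\operatorname{vol}(E_j\setminus E)\le\delta$. If $\mathcal G$ fails, some $A\setminus E_j$ has volume greater than $\delta$ and contains no point of $\Pi$. Therefore

$$P(\mathcal G^c)\le\exp\big(C\delta^{-(k-1)/2}-m\delta\big).$$

For $k=1$, the leftmost and rightmost parts of $A$ of measure $\delta$ show that $P(\mathcal G^c)\le2e^{-m\delta}$. In both cases $P(\mathcal G)\ge3/4$ if $C_1$ is large.

Let $A'=\{a\in A\mid P(a\in\operatorname{conv}\Pi)\ge1/2\}$. For $a\in A\setminus A'$ we have $P(\mathcal G,\ a\notin\operatorname{conv}\Pi)\ge1/4$. Integration over $a$ gives $\operatorname{vol}(A\setminus A')\le8\delta$.

For $a\in A'$, condition on $a\in\operatorname{conv}\Pi$. By Carathéodory's theorem, $a$ lies in the convex hull of at most $k+1$ points of $\Pi$. Take the first such subset in a fixed ordering of the labels, and choose one of its points uniformly. Let $K_a$ be the law of this point. Then

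$$K_a(E)\le2P(\Pi\cap E\ne\emptyset)\le2m\operatorname{vol}(E\cap A).$$

A half-space that contains $a$ contains a point of the subset, so its $K_a$-probability is at least $1/(k+1)$. ■

**Lemma 3** *If the norm is $s$-smooth, the windows have exponent $1+(r-1)/s$.*

*Proof.* After a change of scale we may take $h=2$. Choose a finite $1/2$-net $\mathcal E$ of the unit sphere of $\|\cdot\|$, with distances measured in that norm. Given $e\in\mathcal E$, write vectors as $u-ve$ with $u\perp e$ and $v\in R$.

*Step 1.* We claim that there are $\varepsilon,L_1>0$ such that, for every window $B$ and every $z\in B$, some $e\in\mathcal E$ and some linear form $\ell$ satisfy

$$z+u-ve\in B\qquad\text{whenever }|u|\le\varepsilon\ \text{ and }\ \ell(u)+L_1|u|^s\le v\le\varepsilon. \tag{6}$$

Write $z$ as the center of $B$ plus $\lambda a$, where $\|a\|=1$ and $0\le\lambda\le1$. Choose $e$ with $\|a-e\|\le1/2$. Let $g$ be a linear form of dual norm one with $g(a)=1$. Then $g(e)\ge1/2$.

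Put $\ell(u)=g(u)/g(e)$ and $b_0=u-\ell(u)e$, so that $g(b_0)=0$ and $\|b_0\|\le3\|u\|$. Since $\|a-b_0\|\ge g(a-b_0)=1$, smoothness gives $\|a+b_0\|\le1+L(3\|u\|)^s$.

Let $b=u-ve$ be as in (6). If $\varepsilon$ is small, then $\|b\|\le1/8$. Let $g'$ have dual norm one and satisfy $g'(a+b)=\|a+b\|$. Then $g'(e)\ge\|a+b\|-\|a+b-e\|\ge1/4$. Hence, for large $L_1$,

$$\|a+b\|=g'(a+b_0)-\{v-\ell(u)\}\,g'(e)\le1+L(3\|u\|)^s-L_1|u|^s/4\le1 .$$

Finally $\|\lambda a+b\|\le\lambda\|a+b\|+(1-\lambda)\|b\|\le1$, which proves (6).

*Step 2.* Fix $e$ and use $(u,v)$ as coordinates on $R^r$. Cover the given box by finitely many disjoint coordinate boxes $J$ of diameter at most $\varepsilon$ in these coordinates. Put $\Lambda=\delta^{1-2/s}\ge1$. Considering $|u|\le\delta^{1/s}$ and $|u|>\delta^{1/s}$ separately, we find

$$|u|^s\le\delta+\Lambda|u|^2. \tag{7}$$

The one-to-one map $\Phi(u,v)=(u,\ v/\Lambda-L_1|u|^2)$ has Jacobian $1/\Lambda$. It takes $J$ into a box that does not depend on $\delta$. Apply Lemma 2 to $\Phi(A\cap J)$, with $\delta/\Lambda$ in place of $\delta$, and map the result back. We obtain a set $A_1\subset A\cap J$ that omits volume at most $C\delta$. We also obtain distributions $K'_{z}$, $z\in A_1$, on $A\cap J$, with densities at most

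$$C\Lambda^{-1}(\delta/\Lambda)^{-(r+1)/2}=C\delta^{-1-(r-1)/s}.$$

Let $A_2=A_1[-e,(L_1+1)\delta]$. For $z\in A_2$, choose $t$ uniformly from $\{t\ge L_1\delta\mid z-te\in A_1\}$, and then draw a point from $K'_{z-te}$. Call its law $K^e_z$. It satisfies the same density bound.

Suppose that (6) holds for $B$, $z$ and this $e$. By (7), the set

$$V=J\cap\{z+u-ve\mid v\ge L_1\delta+\ell(u)+L_1\Lambda|u|^2\}\in\mathcal V_r$$

lies in $B$. It contains every possible intermediate point $z-te$, and it is the intersection of $J$ with the inverse image of a closed half-space under $\Phi$. Hence $K_z^e(V)\ge1/(r+1)$.

Take $A'=\bigcap_e\bigcup_JA_2$, and let $K_z$ be the average of $K_z^e$ over $e\in\mathcal E$. By (5), the total loss of volume is at most $C\delta$. ■

**Lemma 4** *If the norm is $s$-smooth, the products $U\times B$, with $U\in\mathcal U$ and $B$ a window, have exponent $\gamma(s)$.*

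*Proof.* Apply Lemma 1 or Lemma 2 to every section $A_z$. This gives a set $A_1\subset A$ and distributions $K^1_{w,z}$ on $A_z$ for $(w,z)\in A_1$. Next apply Lemma 3 to every section $\{z\mid(w,z)\in A_1\}$. This gives $A'\subset A_1$ and distributions $K^2_{w,z}$ on those sections. By Fubini's theorem, $\operatorname{vol}(A\setminus A')\le C\delta$.

For $(w,z)\in A'$, draw $z'$ from $K^2_{w,z}$. As $(w,z')\in A_1$, we may then draw $w'$ from $K^1_{w,z'}$. The pair $(w',z')$ lies in $A$ and has density at most $C\delta^{-\gamma}$.

If $(w,z)\in U\times B$, choose $V\subset B$ in $\mathcal V_r$ with $K^2_{w,z}(V)\ge1/C$. Since $w\in U$, we have $K^1_{w,z'}(U)\ge1/C$ for every possible $z'$. So $U\times V\in\mathcal V_{d+r}$ has probability at least $1/C^2$. ■

**Theorem 1** *Let the norm be $s$-smooth and let Assumption 1 hold. Then, for all $n\geq 1$,*

$$E\big\{\tilde\theta(X,Y\mid Z)\wedge1-\theta(X,Y\mid Z)\big\}_+\le Cn^{-1/\gamma(s)},$$

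*where $C$ depends only on $p,q,r,s,M,h$ and the norm. If $\Psi$ is also $h$-regular, then $\mathcal R_n(\tilde\theta\wedge1)\le Cn^{-1/\gamma(s)}$.*

*Proof.* Apply Lemma 4 to $A=\Psi\cap Q$, and write $A'(\delta)$ for the resulting subset. Let $a\in A'(\delta)$. Since $f\ge1/M$ on $A$, the law of an observation is a mixture that gives weight $c\delta^\gamma$ to $K_a$. The sample thus contains $N$ independent draws from $K_a$, where $N$ is binomial $(n,c\delta^\gamma)$.

If $a\notin S_n^\bullet$, then by (4) these draws miss a member of $\mathcal V_{d+r}$ whose $K_a$-probability is at least $1/C$. By the inequality of Vapnik and Chervonenkis (1971), this has conditional probability at most $Ce^{-cN}$, with constants that do not depend on $K_a$. Taking expectations gives

$$P(a\notin S_n^\bullet)\le C\exp(-cn\delta^\gamma),\qquad a\in A'(\delta). \tag{8}$$

Put $\delta_j=2^jn^{-1/\gamma}$, with $A'(\delta_j)=\emptyset$ when $\delta_j\ge1$. Classify $a\in A$ by the first $j\ge0$ for which $a\notin A'(\delta_j)$. The $j$-th class has volume at most $C\delta_j$. For $j\ge1$, (8) applies to it with $\delta=\delta_{j-1}$. Therefore

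$$E\operatorname{vol}(A\setminus S_n^\bullet)\le Cn^{-1/\gamma}\sum_{j\ge0}2^j\exp(-c2^{j\gamma})\le Cn^{-1/\gamma}.$$

If $(x,y,z)\in A$ and $\theta<t<\tilde\theta\wedge1$, then $t>1/M$ and $(tx,y,z)\in A\setminus S_n^\bullet$. A change of variables yields

$$\int(\tilde\theta\wedge1-\theta)_+\,f\le M\operatorname{vol}(A\setminus S_n^\bullet)\int_{1/M}^1t^{-p}\,dt .$$

This proves the first assertion. The second follows from (3). ■

### 3.2 The lower bound

**Theorem 2** *Let the norm be $s$-sharp, and let $M$ exceed a constant depending only on $p,q,r$. Then, for all large $n$,*

$$\inf_{\check\theta}\ \sup\ \mathcal R_n(\check\theta)\ge cn^{-1/\gamma(s)},$$

*where the supremum is over all $h$-regular technologies and densities satisfying Assumption 1. Moreover, $\mathcal R_n(\tilde\theta\wedge1)\ge cn^{-1/\gamma(s)}$ for one fixed closed convex technology with a uniform density satisfying Assumption 1.*

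*Proof.* We remove many small disjoint caps from one technology and apply the method of Assouad (1983).

*The basic technology.* Let $\nu$ be the direction in the definition of sharpness, and let $z^*$ be the center of $[0,1]^r$. Put

$$F(w)=\sum_{j\le p}\sqrt{x_j}-|y|^2,\qquad G(z)=\frac12+\frac{\nu\cdot(z-z^*)}{2\sqrt r},\qquad\Psi^0=\{F(w)\ge G(z)\}.$$

This is a closed convex technology, so it is $h$-regular. Since $G\ge1/4$ on $[0,1]^r$, its scores on $Q$ are at least $1/(16p^2)$.

Let $x_j^*=(0.6/p)^2$ and $y_k^*=(0.1/q)^{1/2}$, so that $F(w^*)=G(z^*)$. Fix a ball $O\subset Q$ around $(2x^*,y^*,z^*)$, with radius depending only on $p,q,r$, on which $F-G$ is bounded below by a positive constant. Fix also a small neighborhood $O_1\times O_2\subset Q$ of $(w^*,z^*)$. We choose it so that $(x/\lambda,y,z)\in O$ for all its points and all $\lambda$ in a fixed interval around $1/2$.

*Caps in $w$.* For $w'\in O_1$, let $U(w')=\{x<x',\,y>y'\}$ in case F, and $U(w')=\{w\mid\nabla F(w')\cdot(w-w')<0\}$ in case D. Its complement in $R^d_+$ is admissible. The function $F$ is strongly concave on $[0,1]^d$, and its partial derivatives are bounded away from zero on $O_1$. Therefore

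$$F(w)\le F(w')-c|w-w'|^{s_0}\qquad\text{on }U(w')\cap[0,1]^d .$$

Let $U(w',\delta)$ be the part of $U(w')\cap[0,1]^d$ where $F\ge F(w')-\delta$. It has diameter $O(\delta^{1/s_0})$ and lies between level surfaces of $F$ whose values differ by $\delta$. It contains a cube of side $c\delta$ in case F, and a cylinder of radius $c\sqrt\delta$ and height $c\delta$ in case D. Its volume is thus of exact order $\delta^{\gamma_0}$.

Consider the levels $t=1/2+2k\delta$ for integers $0\le k\le c/\delta$. On each surface $\{F=t\}$ choose at least $c\delta^{1-\gamma_0}$ points $w'$, at mutual distances at least $C\delta^{1/s_0}$, whose caps $U(w',\delta)$ are disjoint and lie in $O_1$.

*Caps in $z$.* For a window $B$ let $B\langle\delta\rangle=\{z\in B\mid G(z)\le\min_BG+\delta\}$. By sharpness, this cap has diameter $O(\delta^{1/s})$ and volume $O(\delta^{1+(r-1)/s})$. By convexity, $\operatorname{vol}B\langle\delta/2\rangle\ge2^{-r}\operatorname{vol}B\langle\delta\rangle$.

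For each level $t$, take the window on which $G$ has minimum $t-\delta$, attained on the line $z^*+R\nu$. Call its cap $\Delta$. Among its translates by vectors in a fixed small ball of $\nu^\perp$, choose a maximal family with disjoint caps. These caps lie in $O_2$.

Put $\Sigma=(\Delta-\Delta)\cap\nu^\perp$. By maximality, the corresponding translates of $\Sigma$ cover the small ball. So the family has at least $c/\operatorname{vol}_{r-1}\Sigma$ members, with $\operatorname{vol}_0\Sigma=1$. The convex set $\Delta-\Delta$ contains $\Sigma$ and a vector whose $\nu$-component is at least $\delta$. The inequality of Rogers and Shephard (1957) now gives

$$\delta\operatorname{vol}_{r-1}(\Sigma)/r\le\operatorname{vol}(\Delta-\Delta)\le4^r\operatorname{vol}\Delta .$$

Hence the chosen caps at each level have total volume at least $c\delta$.

*The alternatives.* Enumerate as $R_j=U(w')\times B$ all products of a chosen set and a chosen window of the same level. Put $C_j=R_j\cap\Psi^0\cap Q$. On $C_j$ we have $t-\delta\le G\le F\le t$, and

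$$U(w',\delta/2)\times B\langle\delta/2\rangle\subset C_j\subset U(w',\delta)\times B\langle\delta\rangle .$$

So the $C_j$ are disjoint, and

$$\operatorname{vol}C_j\le C\delta^\gamma,\qquad\sum_j\operatorname{vol}C_j\ge c\delta. \tag{9}$$

For a binary vector $\omega$ let $\Psi^\omega=\Psi^0\setminus\bigcup_{j:\,\omega_j=1}R_j$. Its sections are admissible, and $(\Psi^\omega)^\bullet\subset\Psi^0$. If $\omega_j=1$, the localized set of the window of $R_j$ lies in the admissible complement of $U(w')$. Then $(\Psi^\omega)^\bullet$ misses $R_j$. Thus $\Psi^\omega$ is $h$-regular.

Let $P_\omega$ be uniform on $\Psi^\omega\cap Q$. For small $\delta$ this set contains $O$, so Assumption 1 holds for large $M$. Take $\delta=c_1n^{-1/\gamma}$ with $c_1$ small. By (9), changing one coordinate of $\omega$ changes $P_\omega^{\otimes n}$ by at most $1/2$ in total variation.

*The risk.* The density of $P_\omega$ is at least one on $O$. With $I$ denoting an indicator, it follows that

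$$\mathcal R_n(\check\theta)\ge E_\omega\int_O\int_0^1\big|I\{\lambda\ge\check\theta(w\mid z)\}-I\{(\lambda x,y,z)\in\Psi^\omega\}\big|\,d\lambda\,dw\,dz. \tag{10}$$

The sets $\Gamma_j=\{(\lambda,w,z)\in(0,1)\times O\mid(\lambda x,y,z)\in C_j\}$ are disjoint. By the choice of $O_1\times O_2$, we have $\operatorname{vol}\Gamma_j\ge c\operatorname{vol}C_j$.

On $\Gamma_j$ the second indicator equals $1-\omega_j$, and the first is a test of that value. By the total variation bound, the error probability of this test, averaged over $\omega$, is at least $1/4$. The average risk is therefore at least $c\delta$.

For the last assertion take $\omega=0$. If $c_1$ is small, each $R_j$ contains no observation with probability at least $1/2$. In that event $S_n^\bullet$ misses $R_j$, and the integrand of (10) for $\tilde\theta\wedge1$ equals one on $\Gamma_j$. ■

**Corollary 1** *Fix $h>0$ and let $M$ be as in Theorem 2. For the following norms, the minimax risk over $h$-regular technologies under Assumption 1 is of exact order $n^{-1/\gamma}$, and $\tilde\theta\wedge1$ attains this order.*

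| Norm | $\gamma$ |
|---|---|
| $\ell_t$ with $2\le t<\infty$, including the Euclidean norm | $\gamma_0+(r+1)/2$ |
| $\ell_t$ with $1\le t\le2$ | $\gamma_0+1+(r-1)/t$ |
| any polyhedral norm, including the maximum norm | $\gamma_0+r$ |

*For an arbitrary norm, the order of the minimax risk lies between the Euclidean and the polyhedral orders.*

*Proof.* Every norm is 1-smooth by the triangle inequality. Every norm is 2-sharp at a point where its unit ball touches the smallest concentric Euclidean ball containing it. A polyhedral norm is 1-sharp at a vertex. For $t\le2$, the $\ell_t$ norm is $t$-sharp at a coordinate vector. For $1\le t<\infty$, it is $\min(t,2)$-smooth (Lindenstrauss and Tzafriri, 1979, section 1.e). ■

The class of $h$-regular technologies changes with the norm, but convex technologies that are closed belong to all these classes. By the last assertion of Theorem 2, the norm affects the rate of the sliding estimators even for one fixed distribution.

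## 4 Limit distributions of the sliding estimators

We now use Euclidean windows, so $\gamma=\gamma_0+(r+1)/2$. Fix a unit $(x_0,y_0,z_0)$ with a finite positive score. The ratios $\tilde\theta/\theta$ and $\hat\theta/\theta$ do not change when $x_0$ is multiplied by a positive number. We therefore replace the unit by its projection on the frontier and assume $\theta(w_0\mid z_0)=1$. All derivatives are evaluated at this point.

**Assumption 2F** The set $\Psi$ is closed and $(w_0,z_0)$ is interior to $Q$. The density $f$ vanishes outside $\Psi\cap Q$, and its restriction to $\Psi$ is continuous at $(w_0,z_0)$ with value $f_0>0$. The function $\theta$ is twice continuously differentiable near this point. Its partial derivatives $\theta_1,\dots,\theta_d$ in $w$ are all nonzero, and $\nabla_z\theta=\beta\nu$ with $\beta>0$ and $|\nu|=1$.

**Assumption 2D** Assumption 2F holds, and the Hessian of $\theta$ in $w$ is positive definite on $(\nabla_w\theta)^\perp$.

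Assumption 2 means 2F in case F and 2D in case D.

Let the columns of $T$ and $N$ be orthonormal bases of $(\nabla_w\theta)^\perp$ and $\nu^\perp$. Introduce local coordinates $(\tau,a,v,u)\in R\times R^{d-1}\times R\times R^{r-1}$ by

$$w=w_0+\tau(x_0,0)+Ta,\qquad u=N^T(z-z_0),\qquad v=\beta\{\zeta-|z-z_0|^2/h\},$$

where $\zeta=\nu\cdot(z-z_0)$. When $r=1$, the coordinate $u$ is absent. Homogeneity of $\theta$ in $x$ gives $\nabla_w\theta\cdot(x_0,0)=-1$. Hence, at the origin, $dw\,dz=(\beta|\nabla_w\theta|)^{-1}d\tau\,da\,dv\,du$.

Define the quadratic form

$$\Omega=\tfrac12\,b^T(\nabla^2\theta)\,b+\beta|u|^2/h,\qquad b=\begin{cases}(0,Nu)&\text{in case F},\\(Ta,Nu)&\text{in case D}.\end{cases}$$

It is regarded as a form in $u$ in case F, and in $(a,u)$ in case D. With $\rho=|\tau|+|v|+|a|^{s_0}+|u|^2$, Taylor's formula gives

$$\theta(w\mid z)=1-\tau+v+\Omega+o(\rho). \tag{11}$$

Let $U_0=\{x\le x_0,\,y\ge y_0\}$ in case F and $U_0=\{\tau\le0\}$ in case D. In both cases

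$$U_0=\{\sigma\le0\},\qquad\sigma=\tau+\phi_0(a).$$

In case D, $\phi_0=0$. In case F, $\phi_0(a)=\max_{k\le p}(Ta)_k/x_{0k}$ if the output coordinates of $Ta$ are nonnegative, and $\phi_0(a)=\infty$ otherwise. As the $\theta_k$ are nonzero, $\tau\le-c|w-w_0|$ on the orthant, and so $\phi_0(a)\ge c|a|$ in case F. Finally, let $B_0=B(z_0+h\nu/2)$, which is the window $\{v\ge0\}$.

**Assumption 3** The form $\Omega$ is positive definite, and $\Psi\cap Q\cap(U_0\times B_0)=\{(w_0,z_0)\}$.

This local condition takes the place of $h$-regularity. The next lemma shows that it is met as soon as $h$ is small enough.

**Lemma 5** *Let Assumption 2 hold.*

*(a) If $\Omega$ is positive definite, there is an open neighborhood $O$ of $(w_0,z_0)$ such that $\rho\le C(\sigma_++v_-)$ on $\Psi\cap O$, where the subscripts denote positive and negative parts.*

*(b) We have $\Psi_{z_0}\cap U_0=\{w_0\}$, and there is $h_0>0$ such that Assumption 3 holds for every $h\le h_0$.*

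*Proof.* (a) On $\Psi$ we have $\theta\le1$, so (11) gives $v+\Omega\le\tau+o(\rho)$. In both cases $\Omega+\phi_0(a)\ge c(|a|^{s_0}+|u|^2)$. It follows that

$$|v|+c(|a|^{s_0}+|u|^2)\le\sigma+2v_-+o(\rho),\qquad -v_--o(\rho)\le\tau\le\sigma .$$

On a small neighborhood the terms $o(\rho)$ can be absorbed, which proves (a).

(b) Because of the term $\beta|u|^2/h$, the form $\Omega$ is positive definite for all $h$ up to some $h_1$. Apply (a) with $h=h_1$. Within $O$, the set $\Psi\cap(U_0\times B_0)$ then reduces to $(w_0,z_0)$.

The set $\Psi_{z_0}\cap U_0$ is star-shaped about $w_0$, by free disposability in case F and by convexity in case D. It therefore equals $\{w_0\}$. As $h\downarrow0$, the windows $B_0$ decrease to $\{z_0\}$. So the compact sets $\Psi\cap Q\cap(U_0\times B_0)$ decrease to $\{(w_0,z_0)\}$, and they eventually lie in $O$. ■

Let $\Pi=\{(\tau_i,a_i,v_i,u_i)\}$ be a Poisson process with constant intensity $f_0/(\beta|\nabla_w\theta|)$ on $\mathcal D=\{\tau\ge v+\Omega\}$. Define

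$$\xi=\sup_{\phi}\ \sup_{e\in R^{r-1}}\ \inf\{\tau_i+\phi(a_i)\mid v_i\ge e\cdot u_i\},$$

where $\phi=\phi_0$ in case F, and $\phi$ runs over all linear forms in case D.

**Theorem 3** *Use Euclidean windows with a fixed bandwidth. Under Assumptions 2 and 3,*

$$n^{1/\{\gamma_0+(r+1)/2\}}\left\{\frac{\tilde\theta(x_0,y_0\mid z_0)}{\theta(x_0,y_0\mid z_0)}-1\right\}\longrightarrow\xi$$

*in distribution, and $0<\xi<\infty$ with probability one.*

*Proof.* We use a parabolic rescaling, as Jeong and Park (2006) did for convex hulls. Put $\delta=n^{-1/\gamma}$ and $\xi_n=(\tilde\theta-1)/\delta$. Let $\Pi_n$ consist of the observations in $O$, written in the rescaled coordinates

$$(\tau/\delta,\ a/\delta^{1/s_0},\ v/\delta,\ u/\delta^{1/2}).$$

Rescaling multiplies volumes by $n$. By (11), the intensity of $\Pi_n$ converges to that of $\Pi$ almost everywhere, and boundedly on bounded sets. So $\Pi_n\to\Pi$ in distribution (Resnick, 1987, Proposition 3.21). By Skorokhod's theorem we may construct the samples so that this convergence holds vaguely with probability one. We show that then $\xi_n\to\xi$.

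Every window containing $z_0$ has center $z_0+hm/2$ for some $|m|\le1$. In the original local coordinates it contains all points with

$$v+\beta(m\cdot\nu-1)\zeta+\beta(N^Tm)\cdot u\ge0, \tag{12}$$

and it consists exactly of these points if $|m|=1$. Write $w_t=((1+\delta t)x_0,y_0)$.

*The lower limit.* Let $t<\xi$. For some $\phi$ and $e$, the closed set

$$E=\{\tau+\phi(a)\le t,\ v\ge e\cdot u\}$$

contains no point of $\Pi$. Let $U_n\in\mathcal U$ be the set given by $\tau+\phi(a)\le t$ in rescaled coordinates. Let $B_n$ be the window with

$$m=(1-\delta|e|^2/\beta^2)^{1/2}\,\nu-\delta^{1/2}Ne/\beta .$$

By (12), $B_n$ is described in the original coordinates by $v\ge\delta^{1/2}e\cdot u+O(\delta|\zeta|)$.

Limit points of the sets $U_n\times B_n$ lie in $U_0\times B_0$. By Assumption 3 and compactness, $\Psi\cap Q\cap(U_n\times B_n)$ eventually lies in $O$. On this set Lemma 5(a) gives $\rho\le C\delta+C(\delta\rho)^{1/2}$, and hence $\rho\le C\delta$. So these sets stay bounded after rescaling. If infinitely many of them contained an observation, the rescaled observations would accumulate at a point of $\Pi\cap E$, which is impossible.

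Thus, for large $n$, all observations in the window $B_n$ have $w\notin U_n$. The complement of $U_n$ is free disposable; in case D this holds for large $n$ because the $\theta_k$ are nonzero. In case D it is also convex. It therefore contains the FDH or DEA set of these observations. Since $w_t\in U_n$, we get $\xi_n\ge t$. Hence $\liminf\xi_n\ge\xi$.

*The upper limit.* Suppose that $\xi_n>t$ along a subsequence. By (4), there are products $U_n\times B_n$ without observations, where $z_0\in B_n$ and $w_t$ is the vertex or a boundary point of $U_n$. From now on we use rescaled coordinates and pass to further subsequences. We find nonempty open sets $U_\infty$ and $B_\infty$ whose compact subsets eventually lie in $U_n$ and $B_n$.

In case F, let $U_\infty$ be the interior of $\{\tau+\phi_0(a)\le t\}$. In case D, convergence of the unit normals gives an open half-space $U_\infty=\{b_0(\tau-t)+b\cdot a<0\}$. If $b_0>0$, it has the form $\{\tau+\phi(a)<t\}$. Otherwise we call it degenerate; it then contains all points with $\tau$ large and $a$ in some open ball.

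Uniformly on bounded sets, (12) becomes

$$v+(m\cdot\nu-1)(v+\beta|u|^2/h)+o(1)\ge e_n\cdot u,\qquad e_n=-\beta\delta^{-1/2}N^Tm .$$

If $|e_n|\to\infty$, we may take $B_\infty=\{e\cdot u<0\}$, where $e=\lim e_n/|e_n|$. Otherwise we may assume that $e_n\to e$ and $m\cdot\nu\to\kappa\in[-1,1]$. There are then three possibilities.

- If $|\kappa|<1$, the windows contain a fixed neighborhood of $z_0$, and $B_\infty$ is the whole space.
- If $\kappa=-1$, take $B_\infty=\{v<-2\beta|u|^2/h-e\cdot u\}$.
- If $\kappa=1$, take $B_\infty=\{v>e\cdot u\}$.

In every case except the last we call $B_\infty$ degenerate; it then contains all points with $-v$ large and $u$ in some open ball.

By vague convergence, $U_\infty\times B_\infty$ contains no point of $\Pi$. If either factor were degenerate, the product would contain a box with rational or infinite endpoints that meets $\mathcal D$ in infinite volume. With probability one, each of these countably many boxes contains points of $\Pi$. So neither factor is degenerate. In case F, moreover, almost surely no $a_i$ lies on the boundary of the cone $\{\phi_0<\infty\}$. In both cases we conclude that

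$$\tau_i+\phi(a_i)<t\ \Longrightarrow\ v_i\le e\cdot u_i. \tag{13}$$

It remains to make the last inequality strict. The part of $\mathcal D$ where $\tau+\phi(a)\le t$ and $v\ge e\cdot u-|u|$ is bounded. Hence only finitely many points matter when $e$ is moved by less than one. Almost surely, any $r$ of the vectors $(u_i,v_i)$ are linearly independent, and so are any $r-1$ of the $u_i$. The points with $v_i=e\cdot u_i$ thus have linearly independent $u_i$. A small change of $e$ therefore makes (13) strict for all $i$. This gives $\xi\ge t$, and so $\limsup\xi_n\le\xi$.

*The range of $\xi$.* The dilation $(\tau,a,v,u)\mapsto(t\tau,t^{1/s_0}a,tv,t^{1/2}u)$ preserves $\mathcal D$ and multiplies volumes by $t^\gamma$. The choice $\phi=\phi_0$, $e=0$ gives $P(\xi\le t)\le Ct^\gamma$.

For small $c$, the set

$$\{1/2\le\tau\le3/4,\ \ 0\le v\le1/4,\ \ |a|+|u|\le c,\ \ \phi_0(a)\le1/4\}$$

lies in $\mathcal D$. Split it according to the signs of the coordinates of $u$, and also those of $a$ in case D. Each piece has positive volume. For any $\phi$ and $e$, one piece satisfies $e\cdot u\le0$ and $\phi(a)\le1/4$. So $\xi\le t$ if every dilated piece contains a point of $\Pi$. Hence $P(\xi>t)\le C\exp(-ct^\gamma)$. ■

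In case F the limit depends on the model only through a scale factor. Let $H_{d,r}(\lambda)$ be the probability that some half-space $\{v\ge e\cdot u\}$ contains no point of a Poisson process on $R^{r-1}\times R$ with intensity $\lambda(1-v-|u|^2)_+^d$.

**Corollary 2** *In case F, under the conditions of Theorem 3, we have for $t>0$*

$$P(\xi>t)=H_{d,r}(\mu t^\gamma),\qquad\mu=\frac{f_0}{\beta\,d!\,(\det\Omega)^{1/2}\prod_{k\le d}|\theta_k|},$$

*with $\det\Omega=1$ when $r=1$. For $r=1$ the limit is Weibull: $P(\xi>t)=\exp\{-\mu t^{d+1}/(d+1)\}$.*

*Proof.* In the coordinates $w$, the set $\{\sigma\le t,\ \tau\ge t'\}$ is a simplex of volume $(t-t')_+^d/(d!\prod|\theta_k|)$. So the pairs $(u_i,v_i)$ with $\sigma_i\le t$ form a Poisson process with intensity $\mu(\det\Omega)^{1/2}(t-v-\Omega)_+^d$. The event $\xi>t$ says that some half-space $\{v\ge e\cdot u\}$ contains none of them. Now transform $u$ linearly so that $\Omega=t|u|^2$, and divide $v$ by $t$. ■

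This gives inference without estimating $\mu$. Compute the sliding FDH estimator on two disjoint subsamples of size $\lfloor n/2\rfloor$, with results $\tilde\theta_{(1)}\le\tilde\theta_{(2)}$. The ratio $(\tilde\theta_{(1)}-\theta)/(\tilde\theta_{(2)}-\theta)$ has a limit law that depends only on $d$ and $r$. For $r=1$, its distribution function is $2t^{d+1}/(1+t^{d+1})$ on $[0,1]$. In that case the interval

$$\Big[\tilde\theta_{(1)}-\frac{t_\alpha}{1-t_\alpha}\big(\tilde\theta_{(2)}-\tilde\theta_{(1)}\big),\ \ \tilde\theta_{(1)}\Big],\qquad t_\alpha=\Big(\frac{1-\alpha}{1+\alpha}\Big)^{1/(d+1)},$$

has asymptotic coverage $1-\alpha$.

We finish by comparing Theorem 3 with the centered estimators.

**Proposition 3** *Let Assumption 2 hold. Compute $\hat\theta(x_0,y_0\mid z_0)$ with any fixed norm and any nonrandom bandwidths $h_n>0$. Then, for some $c>0$,*

$$\liminf_{n\to\infty}P\big(|\hat\theta/\theta-1|\ge c\,n^{-1/(\gamma_0+r)}\big)>0 .$$

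*Proof.* Put $\varepsilon=n^{-1/(\gamma_0+r)}$. The estimator is nonincreasing in the bandwidth. It therefore suffices to show that, at bandwidth $\varepsilon$, each of the events $\hat\theta\ge1+c\varepsilon$ and $\hat\theta\le1-c\varepsilon$ has probability bounded away from zero. Let $B$ be the centered window of that width. We use the local coordinates built from a fixed $h\le h_0$.

By Lemma 5(b) and compactness, $\Psi\cap Q\cap(\{\sigma\le\varepsilon\}\times B)$ eventually lies in $O$. There $v_-\le C\varepsilon$, so Lemma 5(a) gives $|\tau|+|a|^{s_0}\le C\varepsilon$. The set thus has probability at most $C\varepsilon^{\gamma_0+r}=C/n$. When it contains no observation, $\hat\theta\ge1+\varepsilon$.

For small fixed $\kappa>0$, the part of $B$ where $\beta\zeta\le-4\kappa\varepsilon$ has volume of order $\varepsilon^r$. Take its product with

$$\{-3\kappa\varepsilon\le\tau\le-2\kappa\varepsilon,\ \ |a|^{s_0}\le c\varepsilon,\ \ \phi_0(a)\le\kappa\varepsilon\}.$$

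By (11), this product lies in $\Psi$ for small $c$ and large $n$. Its probability is of order $1/n$. In case F, one observation in it gives $\hat\theta\le1-\kappa\varepsilon$.

In case D, split the product according to the signs of the coordinates of $a$. Each piece has probability of order $1/n$. If every piece contains an observation, some convex combination of these observations has $a=0$, and again $\hat\theta\le1-\kappa\varepsilon$. ■

## 5 Concluding remarks

For $h$-regular technologies, the localization bias can be removed by moving the window, without shrinking it. Under Assumption 1, the shape of the window then determines the rate for the norms of Corollary 1, and no norm gives a faster minimax rate than the Euclidean one. For $r=1$, or for a polyhedral norm, the exponent equals that of the optimally tuned centered estimators. The gain there is that no bandwidth sequence and no continuity are needed.

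The same estimator also benefits when the environment has no effect. Suppose that $\Psi$ is $h$-regular and that $\Psi_z$ is constant near an interior point $z_0$ of the support of $Z$. By convexity, there are finitely many small balls near $z_0$ such that every window through $z_0$ contains one of them. Then $\tilde\theta$ lies between $\theta$ and the largest of the unconditional estimators computed from these balls. It therefore has the rate $n^{-1/\gamma_0}$ whenever those estimators do.

Some questions remain open. If $h$-regularity fails, the bias $\theta-\theta^\bullet$ is left, although it never exceeds the usual localization bias. We have not studied how to learn from the data which values of $h$ give regularity, nor the performance of the estimators in small samples. For norms whose smoothness and sharpness exponents do not match, Theorems 1 and 2 give bounds but not the exact rate.
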